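# When Is a Multivariate Time Series Without Frequency Bands a Stationary Process Plus Modulated White Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally stationary time series has no frequency bands when its demeaned time-varying spectral matrix does not depend on frequency. Sundararajan and Bruce model this null hypothesis by a stationary process plus independent modulated white noise. We ask whether the model exhausts the hypothesis. It does for one channel, but not for two or more. A Lipschitz time profile admits the representation for every admissible time-averaged spectrum exactly when, at some instant, all linear combinations of channels attain their least power. For general profiles we find how small the dynamic range of the spectral matrix must be to guarantee the representation. If the series moves among mixtures of $k$ regimes, the sharp dimension-free threshold is $3+2\sqrt2$ for $k=2$ and $2+2/(\sqrt k-1)$ for $k\ge3$. With $p\ge3$ channels and no restriction on regimes, the threshold lies between $2+2/\sqrt p$ and $2+2/(\sqrt p-1)$, and equals the latter for all sufficiently large $p$. By duality, mutually unbiased bases are a most incompatible pair of quantum measurements under jointly measurable noise in all sufficiently large dimensions. This answers a question of Designolle, Farkas and Kaniewski in those dimensions.

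## 1 Introduction

Biomedical signals such as the electroencephalogram (EEG) are routinely summarized by their power in a few frequency bands (Klimesch, 1999). The evolutionary spectrum of Priestley (1965) and the locally stationary framework of Dahlhaus (1997, 2000) make it possible to choose these bands from data. Bruce et al. (2020) define a band as an interval of frequencies over which the spectrum, after its time average is removed, follows a common time course. Bagchi and Bruce (2021) extend the definition to functional time series, and Sundararajan and Bruce (2023) to multivariate time series.

Testing for a partition point requires a description of the series that have none. The bootstrap of Sundararajan and Bruce (2023, Section 2.3) starts from the model
$$
X_{t,T}=Y_t+\sigma(t/T)Z_t, \tag{1}
$$
where $Y_t$ is stationary, $\sigma(\cdot)$ is a $p\times p$ matrix, and $Z_t$ is standard Gaussian white noise independent of $Y$. No such series has a partition point. The converse is elementary for $p=1$, and does not appear to have been examined for $p\geq 2$.

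It fails already for two channels. The spectral matrix
$$
f(u,\omega)=\begin{pmatrix}1+\theta\cos 2\pi u&\theta\cos2\pi\omega\\ \theta\cos2\pi\omega&1-\theta\cos2\pi u\end{pmatrix},\qquad 0<\theta<1/\sqrt2, \tag{2}
$$
is positive definite and has no partition point. Suppose that (1) holds. The variance of each channel falls to $1-\theta$ at some time, so the total variance of $Y$ is at most $2(1-\theta)$. The normalized sum and difference of the channels of $Y$ have spectral densities $c_\pm\pm\theta\cos2\pi\omega$, so the same total is $c_++c_-\ge2\theta$. Hence (1) is impossible for $\theta>1/2$.

The obstruction comes from the positive semidefinite order. Kadison (1951) showed that two Hermitian matrices have a greatest lower bound only if they are comparable; see Stott (2016) for a refinement. In quantum information, positive arrays $A_a+B_b$ that cannot be split into positive parts serve as incompatibility witnesses (Jenčová, 2018; Carmeli et al., 2019; Bluhm and Nechita, 2020). The closest quantitative work is Designolle et al. (2019), who compare five measures of incompatibility. They prove that mutually unbiased bases are extremal for the generalized robustness, a line continued by Tavakoli et al. (2021) and Designolle and Farkas (2026). For three other measures they prove that such bases are not extremal beyond dimension two. For the fifth, the jointly measurable robustness, they leave the question open beyond dimension two. That fifth measure is the one dual to our problem.

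This work gives three answers to the question of when (1) is available. First, we characterize the Lipschitz time profiles for which it is always available. Second, for a series that moves among mixtures of $k$ regimes, we determine for every $k$ the largest dynamic range that guarantees (1) in all dimensions. Finally, we study the same threshold as a function of the number of channels. We locate it within $2/(p-\sqrt p)$ for every $p\ge3$, and exactly for $p=2$ and $p\ge10^{17}$. The value for $p=2$ is a dual form of the qubit result of Designolle et al. (2019). The exact value for the remaining dimensions is left open.

Section 2 gives the model and the main results. Section 3 presents examples attaining the bounds, and Section 4 gives the application to quantum measurements. Section 5 concludes, and the proofs are in the Appendix.

## 2 Methodology

In this section we reduce (1) to a system of matrix inequalities, and then state conditions under which the system has a solution. Throughout, $A\preceq B$ means that $B-A$ is positive semidefinite, $A^*$ is the conjugate transpose, and the norm of a matrix is its operator norm.

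### 2.1 Model

Consider a $p$-variate locally stationary linear process with real coefficient functions $\Phi(u,j)$ and standard Gaussian innovations. Its time-varying spectral matrix is
$$
f(u,\omega)=\Big(\sum_j\Phi(u,j)e^{-2\pi i\omega j}\Big)\Big(\sum_j\Phi(u,j)e^{-2\pi i\omega j}\Big)^*,
$$
normalized so that standard white noise has $f=I$. Write $f_0(\omega)=\int_0^1f(u,\omega)\,du$ for the time average and $g=f-f_0$ for the demeaned spectral matrix.

**Assumption 1 (Regularity).** The function $f$ is continuous, positive semidefinite, Lipschitz in $u\in[0,1]$ and of period one in $\omega$, with $f(u,-\omega)=\overline{f(u,\omega)}$.

**Assumption 2 (No partition point).** We have $g(u,\omega)=g(u)$ for all $\omega\in[0,1/2]$.

We call $f$ *band-free* if both assumptions hold. Since $f(u,0)$ is real, $g(u)$ is then real, and $f(u,\omega)=f_0(\omega)+g(u)$ for all $\omega$.

Assumption 1 follows from the temporal smoothness assumption of Sundararajan and Bruce (2023). Conversely, suppose that a band-free $f$ is positive definite, $g$ is twice continuously differentiable, and $f_0$ is a trigonometric polynomial. The Fourier coefficients $\Phi(u,j)$ of $f(u,\cdot)^{1/2}$ are then real. Together with their first two derivatives, they decay faster than any power of $|j|$, uniformly in $u$. Thus (2) and the examples of Section 3 belong to processes that satisfy their smoothness assumption.

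### 2.2 Measuring the departure from the null model

Call $f$ *decomposable* if it is the spectral matrix of a process (1). That is, $f(u,\omega)=F(\omega)+S(u)$, where $F\succeq0$ and $S=\sigma\sigma^\top$. Putting $C=\int_0^1S(u)\,du$ shows that a band-free $f$ is decomposable exactly when some real symmetric $C$ satisfies
$$
-g(u)\preceq C\preceq f_0(\omega)\quad\text{for all }u,\omega. \tag{3}
$$
A Hermitian solution suffices, because it can be averaged with its complex conjugate.

For nonempty compact sets $\mathcal A,\mathcal B$ of Hermitian matrices, define
$$
\Delta(\mathcal A,\mathcal B)=\min\big\{\delta\in\mathbb R:\ \exists\,C=C^*,\ \ A+C\succeq0,\ \ B-C+\delta I\succeq0\ \ \text{for all }A\in\mathcal A,\ B\in\mathcal B\big\}. \tag{4}
$$
The minimum is attained, since the feasible pairs $(C,\delta)$ with $\delta$ bounded above form a compact set. The *defect* $\Delta(f)$ is this quantity for the ranges of $g$ and $f_0$.

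Thus $f$ is decomposable if and only if $\Delta(f)\le0$. A positive defect is the least variance of independent white noise that must be added to every channel to obtain (1). Such noise leaves $g$ unchanged. Shifting $C$ by a multiple of $I$ gives
$$
|\Delta(f_0+g)-\Delta(\tilde f_0+\tilde g)|\le\sup_u\|g-\tilde g\|+\sup_\omega\|f_0-\tilde f_0\|. \tag{5}
$$
Failure of (1) therefore persists under small perturbations. Moreover, uniformly consistent estimates of $g$ and $f_0$ yield a consistent estimate of the defect.

### 2.3 Finding the time profiles that always decompose

Call $u_0$ a *quietest instant* if $g(u_0)\preceq g(u)$ for all $u$.

**Theorem 2.1.** *Let $g$ be a Lipschitz function from $[0,1]$ to the real symmetric matrices, with integral zero.*

*(a) If $g$ has a quietest instant, every band-free $f$ with demeaned part $g$ is decomposable.*

*(b) Otherwise there is a trigonometric polynomial $f_0$ such that $f_0+g$ is band-free, positive definite and not decomposable.*

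The proof is in the Appendix. A univariate series always has a quietest instant. A multivariate series has none if, for example, the variances of two channels have no common minimizer.

### 2.4 Dependence on the number of regimes

We say that $f$ has *dynamic range at most $\kappa$* if $\Sigma\preceq f(u,\omega)\preceq\kappa\Sigma$ for some fixed positive definite $\Sigma$ and all $u,\omega$. This condition is inherited by any linearly independent set of real combinations of the channels.

We say that $f$ has *$k$ regimes* if there are times $u_1,\dots,u_k$ such that every $g(u)$ is a convex combination of $g(u_1),\dots,g(u_k)$. An idealized eyes-open/eyes-closed experiment has two regimes. Put
$$
\gamma_2=3+2\sqrt2,\qquad \gamma_k=2+\frac{2}{\sqrt k-1}\quad(k\ge3).
$$

**Theorem 2.2.** *Let $k\ge2$ and $0<m<M$.*

*(a) If $f$ is band-free with $k$ regimes and $mI\preceq f\preceq MI$, then*
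$$
\Delta(f)\le\frac{M-\gamma_km}{\gamma_k-1}.
$$
*In any dimension, a band-free $f$ with $k$ regimes and dynamic range at most $\gamma_k$ is decomposable.*

*(b) For every $p\ge k$, some $f$ as in (a) attains equality. In particular, $\gamma_k$ cannot be increased.*

### 2.5 Dependence on the number of channels

Let $\kappa_p$ be the supremum of those $\kappa$ for which every band-free $p\times p$ spectral matrix with dynamic range at most $\kappa$ is decomposable. Theorem 2.1 gives $\kappa_1=\infty$.

**Theorem 2.3.** *We have $\kappa_2=3+2\sqrt2$. For every $p\ge3$,*
$$
2+\frac2{\sqrt p}\le\kappa_p\le2+\frac2{\sqrt p-1}.
$$
*The upper bound is an equality for $p\ge10^{17}$.*

We have not optimized the constant $10^{17}$. At practical dimensions the two-sided bound is the relevant statement, and Table 1 shows that it is narrow.

| $p$ | 2 | 4 | 16 | 64 | 256 |
|---|---|---|---|---|---|
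| Lower bound | 5.828 | 3.000 | 2.500 | 2.250 | 2.125 |
| Upper bound | 5.828 | 4.000 | 2.667 | 2.286 | 2.133 |

*Table 1: Bounds on $\kappa_p$ from Theorem 2.3, to three decimals.*

The sufficiency statements in Theorems 2.2 and 2.3 come from one matrix inequality. Let $\ell_p=\gamma_p$ if $p=2$ or $p\ge10^{17}$, and let $\ell_p=2+2/\sqrt p$ otherwise.

**Proposition 2.4.** *Let $\mathcal A,\mathcal B$ be nonempty compact sets of Hermitian $p\times p$ matrices, $p\ge2$. Suppose that $mI\preceq A+B\preceq MI$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then*
$$
\Delta(\mathcal A,\mathcal B)\le\frac{M-\kappa m}{\kappa-1} \tag{6}
$$
*holds with $\kappa=\ell_p$. It also holds with $\kappa=\gamma_k$ if $\mathcal A$ has at most $k$ elements, $k\ge2$.*

The proposition also applies to series that do have bands. Suppose that $f$ is bounded and measurable, with $g(u,\omega)=g_j(u)$ on the $j$th band. If the dynamic range within each band is at most $\ell_p$, apply (6) band by band, after whitening, to the closures of the ranges. This gives $f=F(\omega)+S_j(u)$ on band $j$, with both terms positive semidefinite. The spectrum is then that of a stationary background plus independent modulated band-limited noises.

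## 3 Examples

All quantities in this section are computed analytically. Let $p\ge2$ and $s=p^{-1/2}$. Let $\pi(u)$ be a smooth path in the probability simplex of $\mathbb R^p$ that visits every vertex. Define
$$
v(\omega)=s\,\big(1,e^{2\pi i\omega},\dots,e^{2\pi i(p-1)\omega}\big)^\top,\qquad
f_\lambda(u,\omega)=\lambda I-\operatorname{diag}\pi(u)-v(\omega)v(\omega)^*, \tag{7}
$$
with $\lambda>1+s$. The second term attenuates the channels in turn. The third is proportional to the spectral matrix of $p$ lagged copies of one white noise, which is the scheme WN1B of Sundararajan and Bruce (2023). The coordinate basis and the Fourier basis $v(j/p)$, $j=0,\dots,p-1$, are mutually unbiased: all inner products between them have modulus $s$. So (7) is a time series version of the standard witness for such bases.

**Range.** The sum of a coordinate projection and $vv^*$ has nonzero eigenvalues $1\pm s$. By convexity, $mI\preceq f_\lambda\preceq MI$ with
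$$
m=\lambda-1-s,\qquad M=\lambda\ \ (p\ge3),\qquad M=\lambda-1+s\ \ (p=2). \tag{8}
$$
Hence $f_\lambda$ is positive definite and band-free, with $p$ regimes.

**Defect.** Any decomposition of $f_\lambda+\delta I$ has parts $C-\operatorname{diag}\pi(u)$ and $(\lambda+\delta)I-C-vv^*$, for some constant $C$. Positivity of the first at the vertices gives $\operatorname{tr}C\ge p$. Positivity of the second at $\omega=j/p$, in the direction $v(j/p)$, gives $p(\lambda+\delta)-\operatorname{tr}C\ge p$ after summation over $j$. Thus $\delta\ge2-\lambda$, and $C=I$ attains this value. Using (8),
$$
\Delta(f_\lambda)=2-\lambda=\frac{M-\gamma_pm}{\gamma_p-1}. \tag{9}
$$

**Subsets of channels.** For $p=3$ and $\lambda=1.95$, the dynamic range is less than $5.24<\gamma_2$. Every pair of linear combinations of the channels then satisfies (1), but the three channels together do not. For $p=16$ and $\lambda=1.99$, the range is less than $2.69<\ell_8$. Every set of eight channels then satisfies (1), but the full series does not. Checking components and cross-components pair by pair therefore cannot establish the model.

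## 4 Application

A measurement on $\mathbb C^d$ is a finite family of positive semidefinite matrices that sum to $I$. Two measurements $(A_a)$ and $(B_b)$ are *jointly measurable* if they are the marginals of one measurement $(G_{ab})$. Let $\mathcal J$ be the set of jointly measurable pairs with the given outcome sets. The *jointly measurable robustness* $\eta^{\rm jm}(A,B)$ is the largest $\eta\in[0,1]$ such that
$$
\eta(A,B)+(1-\eta)(A',B')\in\mathcal J\quad\text{for some }(A',B')\in\mathcal J.
$$
Smaller values indicate greater incompatibility.

For $d\ge3$, two mutually unbiased bases have $\eta^{\rm jm}=\frac12(1+d^{-1/2})$ (Designolle et al., 2019). Those authors found no pair with a smaller value and left open whether one exists. Their universal lower bound has the form $\frac12+O(1/d)$.

**Theorem 4.1.** *Let $A,B$ be measurements on $\mathbb C^d$, $d\ge2$.*

*(a) If one of them has at most $k$ outcomes, $k\ge3$, then $\eta^{\rm jm}(A,B)\ge\frac12(1+k^{-1/2})$.*

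*(b) For any numbers of outcomes, $\eta^{\rm jm}(A,B)\ge\frac12\big(1+\frac1{\sqrt d+1}\big)$.*

*(c) For any numbers of outcomes and $d\ge10^{17}$, $\eta^{\rm jm}(A,B)\ge\frac12(1+d^{-1/2})$.*

Part (c) settles the question in all but finitely many dimensions. Part (a) settles it for every $d\ge3$ among pairs in which one measurement has at most $d$ outcomes, and in particular when one is projective. Part (b) gives the correct order of $\eta^{\rm jm}-\frac12$ in the worst case, although the earlier bound remains better in the smallest dimensions.

## 5 Concluding remarks

For multivariate series, model (1) is a strictly stronger hypothesis than the absence of frequency bands. It is guaranteed by a quietest instant or by a small dynamic range. With no restriction on regimes, the admissible range tends to $2$ as channels are added. When neither condition holds, the defect (4) decides the matter, and on a grid of times and frequencies it is the value of a semidefinite program.

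Two limitations remain. First, the equality $\kappa_p=\gamma_p$ is not proved for $3\le p<10^{17}$. Second, our results concern which spectra model (1) can reproduce. They do not determine the level of any particular test, and they do not address the further step of omitting $Y_t$ when resampling.

## References

Bagchi, P. and S. A. Bruce (2021). Adaptive frequency band analysis for functional time series. arXiv:2102.01784.

Bluhm, A. and I. Nechita (2020). Compatibility of quantum measurements and inclusion constants for the matrix jewel. *SIAM Journal on Applied Algebra and Geometry* 4, 255–296.

Bruce, S. A., C. Y. Tang, M. H. Hall, and R. T. Krafty (2020). Empirical frequency band analysis of nonstationary time series. *Journal of the American Statistical Association* 115, 1933–1945.

Carmeli, C., T. Heinosaari, and A. Toigo (2019). Quantum incompatibility witnesses. *Physical Review Letters* 122, 130402.

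Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Annals of Statistics* 25, 1–37.

Dahlhaus, R. (2000). A likelihood approximation for locally stationary processes. *Annals of Statistics* 28, 1762–1794.

Designolle, S. and M. Farkas (2026). $k$-fold unbiased measurements and maximal incompatibility. arXiv:2609.20728.

Designolle, S., M. Farkas, and J. Kaniewski (2019). Incompatibility robustness of quantum measurements: a unified framework. *New Journal of Physics* 21, 113053.

Jenčová, A. (2018). Incompatible measurements in a class of general probabilistic theories. *Physical Review A* 98, 012133.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204. Interscience.

Kadison, R. V. (1951). Order properties of bounded self-adjoint operators. *Proceedings of the American Mathematical Society* 2, 505–510.

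Klimesch, W. (1999). EEG alpha and theta oscillations reflect cognitive and memory performance: a review and analysis. *Brain Research Reviews* 29, 169–195.

Priestley, M. B. (1965). Evolutionary spectra and non-stationary processes. *Journal of the Royal Statistical Society B* 27, 204–237.

Stott, N. (2016). Maximal lower bounds in the Löwner order. arXiv:1612.05664.

Sundararajan, R. R. and S. A. Bruce (2023). Frequency band analysis of nonstationary multivariate time series. arXiv:2301.03664.

Tavakoli, A., M. Farkas, D. Rosset, J.-D. Bancal, and J. Kaniewski (2021). Mutually unbiased bases and symmetric informationally complete measurements in Bell experiments. *Science Advances* 7, eabc3847.

## Appendix A: Proofs

A prime never denotes a transpose below, and $\{A,B\}=AB+BA$.

### Proof of Theorem 2.1

For (a), take $S(u)=g(u)-g(u_0)$ and $F(\omega)=f(u_0,\omega)$.

For (b), note that $p\ge2$. Let $\mathcal O$ be the set of Hermitian $B$ such that $B+g(u)$ is positive definite for every $u$. This set is open, convex and closed under complex conjugation. We claim that no Hermitian $C$ satisfies $-g(u)\preceq C\preceq B$ for all $u$ and all $B\in\mathcal O$.

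Suppose that $C$ does, and put $S(u)=g(u)+C\succeq0$. Assume that a unit vector $v$ has $v^*S(u)v\ge2\epsilon>0$ for all $u$. Taking Schur complements shows that $B=C-\epsilon vv^*+\beta(I-vv^*)$ belongs to $\mathcal O$ for large $\beta$. This contradicts $C\preceq B$. Hence every unit vector of $\mathbb C^p$ lies in the kernel of some $S(u)$.

There is no quietest instant, so $S(u)$ never vanishes, and $c=\min_u\|S(u)\|>0$. Let $L$ be a Lipschitz constant of $g$, and let $w_j$ be a top unit eigenvector of $S(j/n)$, $j=1,\dots,n$. If $S(u)v=0$ and $|u-j/n|\le1/n$, then
$$
c\,|w_j^*v|\le|S(j/n)v|\le L/n.
$$
So the $n$ sets $\{v:|w_j^*v|\le L/(cn)\}$ cover the complex unit sphere. Under the uniform law on that sphere, $|w_j^*v|^2$ has the Beta$(1,p-1)$ distribution. Each set therefore has probability at most $(p-1)L^2/(cn)^2$. This is impossible for large $n$, and the claim follows.

For each $B$, the set of $C$ with $-g(u)\preceq C\preceq B$ for all $u$ is compact. Hence finitely many $B_1,\dots,B_q\in\mathcal O$ already admit no common $C$. On $[0,1/2]$, let $f_0$ be a polygonal path in $\mathcal O$ through these matrices, starting and ending at a large multiple of $I$. Extend it by conjugation and periodicity. Then $f_0+g$ is band-free and positive definite, with positive defect. The Fejér means of $f_0$ converge uniformly and keep its conjugate symmetry. By (5), a Fejér mean of high order has all the required properties. ∎

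### Proof of Proposition 2.4

Fix an optimal $C$ in (4), and write $\Delta=\Delta(\mathcal A,\mathcal B)$. The matrices $S=A+C$ and $F=B-C+\Delta I$ are positive semidefinite, and
$$
m'I\preceq S+F\preceq M'I,\qquad m'=m+\Delta,\quad M'=M+\Delta\ge0.
$$
Inequality (6) is equivalent to $\kappa m'\le M'$, so we may assume $m'>0$.

**Step 1: Contact vectors.** We use the separation argument of John (1948). Let $\mathcal P$ be the set of matrices $vv^*$ with $v$ a unit vector in the kernel of some $S$. Define $\mathcal Q$ in the same way from the matrices $F$. Both sets are compact.

Suppose that their convex hulls are disjoint, including the case where one is empty. All their elements have trace one, so some Hermitian $U$ has $v^*Uv>0$ on $\mathcal P$ and $v^*Uv<0$ on $\mathcal Q$. By compactness, for small $\epsilon>0$ all the matrices $S+\epsilon U$ and $F-\epsilon U$ are uniformly positive definite. This contradicts the minimality of $\Delta$.

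Consequently there is a matrix $\rho$ of trace one with two finite representations by nonzero vectors,
$$
\rho=\sum_av_av_a^*=\sum_bw_bw_b^*,\qquad S_av_a=0,\quad F_bw_b=0. \tag{10}
$$

We shall test $S_a+F_b$ against two positive arrays, $G$ and $H$, that give the same value. The arrays $G$ are one-sided forms of the joint measurements used for the generalized robustness by Designolle et al. (2019) and Tavakoli et al. (2021). The use of dilation in Step 2 also follows the latter. The main task is to construct the matching arrays $H$.

**Step 2: The bound in terms of $k$.** Suppose that the matrices $S$ are $S_1,\dots,S_k$. Group the first sum in (10) as $\rho=\sum_{a=1}^k\rho_a$, where $\rho_a\succeq0$ and $S_a\rho_a=0$. Let $V=(\rho_1^{1/2},\dots,\rho_k^{1/2})$, a $p\times kp$ matrix, and let $P_a$ project onto the $a$th block of $\mathbb C^{kp}$. Then $VV^*=\rho$ and $VP_aV^*=\rho_a$.

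With $V^+$ the Moore–Penrose inverse, put $B_b=V^+w_b(V^+w_b)^*$, and add $I-V^+V$ to one of these matrices. Then $B_b\succeq0$, $\sum_bB_b=I$ and $VB_bV^*=w_bw_b^*$. Replace $S_a$ and $F_b$ by $V^*S_aV$ and $V^*F_bV$, and put $W=V^*V$. We obtain $\operatorname{tr}S_aP_a=\operatorname{tr}F_bB_b=0$ and
$$
m'W\preceq S_a+F_b\preceq M'W,\qquad \operatorname{tr}W=1. \tag{11}
$$

Let $s=k^{-1/2}$ and $\Lambda(B)=\sum_aP_aBP_a$, and put
$$
J=\frac1k\sum_a\operatorname{tr}S_a+\sum_b\operatorname{tr}F_b\Lambda(B_b).
$$
The positive semidefinite matrices $G^\pm_{ab}=(P_a\pm sI)B_b(P_a\pm sI)$ satisfy
$$
\sum_bG^\pm_{ab}=(1\pm2s)P_a+\frac1kI,\qquad\sum_aG^\pm_{ab}=(1\pm2s)B_b+\Lambda(B_b).
$$
Their total is $2(1\pm s)I$, and $\sum_{a,b}\operatorname{tr}G^\pm_{ab}(S_a+F_b)=J$. By (11),
$$
2(1+s)m'\le J\le2(1-s)M'. \tag{12}
$$
For $k=2$ this gives $M'/m'\ge\gamma_2$.

For $k\ge3$, define
$$
H_{ab}=\frac1{k(k-2)}\sum_{\substack{i<j\\ i,j\ne a}}(P_i-P_j)B_b(P_i-P_j)\succeq0 .
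$$
For fixed $a$, each index $i\ne a$ occurs in $k-2$ pairs. Each pair occurs for $k-2$ values of $a$. Therefore
$$
\sum_bH_{ab}=\frac1k(I-P_a),\qquad\sum_aH_{ab}=\Lambda(B_b)-\frac1kB_b .
$$
It follows that $J=\sum_{a,b}\operatorname{tr}H_{ab}(S_a+F_b)\le(1-s^2)M'$. Together with the left side of (12), this gives $M'/m'\ge2/(1-s)=\gamma_k$.

**Step 3: The bound in every dimension.** Return to (10), and let $r=\operatorname{rank}\rho\le p$. Choose a $p\times r$ matrix $V$ with $VV^*=\rho$. Again replace $S_a,F_b$ by $V^*S_aV,V^*F_bV$, so that (11) holds with $W=V^*V$.

Let $e_a$ and $h_b$ be the unit vectors in the directions $V^+v_a$ and $V^+w_b$. Treat $a$ and $b$ as independent random indices, with probabilities $|V^+v_a|^2/r$ and $|V^+w_b|^2/r$. Write $E_a$ and $E_b$ for expectation over one index, and $E$ for both. With $P_a=e_ae_a^*$ and $Q_b=h_bh_b^*$,
$$
E_aP_a=E_bQ_b=I/r,\qquad S_ae_a=F_bh_b=0. \tag{13}
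$$
Since $m'>0$, (11) and (13) force $r\ge2$. Put $s=r^{-1/2}$ and $z_{ab}=\sqrt r\,|e_a^*h_b|$. Then $E_az^2=E_bz^2=1$.

Call nonnegative arrays $x_{ab},y_{ab}$ *admissible* if $xy\ge z^2$, $E_bx=1$ and $E_ay=1$. For such arrays put
$$
N_a=rE_b[y_{ab}Q_b],\qquad N_b'=rE_a[x_{ab}P_a],\qquad J=E_a\operatorname{tr}S_aN_a+E_b\operatorname{tr}F_bN_b' .
$$
Note that $E_aN_a=E_bN_b'=I$. The matrices
$$
G^\pm_{ab}=r\big(x_{ab}P_a+y_{ab}Q_b\pm\sqrt r\,\{P_a,Q_b\}\big)
$$
are positive semidefinite, because $xy\ge z^2$. By (13), $EG^\pm=2(1\pm s)I$ and $E\operatorname{tr}G^\pm(S_a+F_b)=J$. Thus (12) holds for every admissible choice.

The choice $x=1$, $y=z^2$ is admissible. If $p=2$, then $r=2$ and (12) gives $M'/m'\ge\gamma_2$. In general this choice has $N_b'=I$, so $J=E\operatorname{tr}N_a(S_a+F_b)\le M'$. Hence
$$
M'/m'\ge2+2/\sqrt r\ge2+2/\sqrt p. \tag{14}
$$

It remains to treat $p\ge10^{17}$. If $r<10^{16}$, then $\sqrt r\le\sqrt p-1$, and the first inequality in (14) gives $M'/m'\ge\gamma_p$. So assume $r\ge10^{16}$. Steps 4 and 5 construct admissible $x,y$ and matrices $H_{ab}\succeq0$ with
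$$
E_bH_{ab}=N_a-P_a,\qquad E_aH_{ab}=N_b'-Q_b. \tag{15}
$$
Given these, (11) and (13) yield $J=E\operatorname{tr}H(S_a+F_b)\le(1-s^2)M'$. With (12) we get $M'/m'\ge\gamma_r\ge\gamma_p$, as required.

**Step 4: A strictly positive array with marginals $N$ and $N'$.** Let $\psi=\max(z,\frac12)$, and choose
$$
x=\psi+1-E_b\psi,\qquad y=\psi+1-E_a\psi .
$$
Since $\frac12\le\psi\le(1+z^2)/2$ and $\psi\le\sqrt r$, both $x$ and $y$ lie between $\psi$ and $\sqrt r+\frac12$. They are therefore admissible. With $\Omega_{ab}=N_a+N_b'$,
$$
N_a\succeq\tfrac12I,\qquad N_b'\succeq\tfrac12I,\qquad I\preceq\Omega_{ab}\preceq3\sqrt r\,I. \tag{16}
$$
For any $v$ we have $v^*e_a=rE_b[(v^*h_b)(h_b^*e_a)]$. The Cauchy–Schwarz inequality, $y\ge z$ and $E_bz\le1$ give
$$
|v^*e_a|^2\le(v^*N_av)\,E_b[z^2/y]\le v^*N_av .
$$
By this and the symmetric argument,
$$
N_a\succeq P_a,\qquad N_b'\succeq Q_b. \tag{17}
$$

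Put $q=y-\frac12\ge0$ and $R_a=N_a-\frac12I=rE_b[qQ_b]$. We have $E_aq=\frac12$ and
$$
\operatorname{Var}_aq=\operatorname{Var}_a\psi\le E_a(\psi-\tfrac12)^2\le E_az^2=1,
$$
so $E_aq^2\le\frac54$. Hölder's inequality gives
$$
(E_a\sqrt q)^2\ge(E_aq)^3/E_aq^2\ge1/10 .
$$
Let $\tau=\sqrt q/E_a\sqrt q$ and $U_a=rE_b[\tau Q_b]$. Then $U_a\succeq0$ and $E_aU_a=I$. Expanding $rE_b[(\tau I-U_a)Q_b(\tau I-U_a)]\succeq0$ shows that
$$
U_a^2\preceq rE_b[\tau^2Q_b]\preceq10R_a .
$$
Define $R_b'$ and $U_b'$ symmetrically, and set
$$
H^0_{ab}=R_a+R_b'+\tfrac1{11}\{I-U_a,I-U_b'\}.
$$
The last term has zero marginals, so $E_bH^0=N_a$ and $E_aH^0=N_b'$. Moreover,
$$
\{I-U,I-U'\}=I+(I-U-U')^2-U^2-U'^2\succeq I-10(R+R'),
$$
$$
\{I-U,I-U'\}\preceq2I+\{U,U'\}\preceq2I+10(R+R').
$$
Since $\Omega=I+R+R'$, we conclude that
$$
\tfrac1{11}\Omega_{ab}\preceq H^0_{ab}\preceq2\Omega_{ab}. \tag{18}
$$

**Step 5: Removing the rank-one terms.** The marginals in (15) may be singular, so a small additive correction of $H^0$ need not stay positive. We first express the removal of $P_a$ and $Q_b$ as a congruence, and then make the correction inside that congruence.

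By (17), $c_a=e_a^*N_a^{-1}e_a\le1$. Put
$$
\xi_a=\frac{N_a^{-1}e_a}{1+\sqrt{1-c_a}},\qquad L_a=I-e_a\xi_a^* .
$$
Direct expansion and (16) give
$$
L_aN_aL_a^*=N_a-P_a,\qquad\xi_a^*N_a\xi_a\le1,\qquad|\xi_a|^2\le2. \tag{19}
$$
Define $\xi_b'$ and $L_b'=I-h_b\xi_b'^*$ in the same way from $N_b'$ and $h_b$.

Let $\alpha=\xi_a^*h_b$ and $\beta=\xi_b'^*e_a$. Call $(a,b)$ *good* if $|\alpha\beta|\le\frac12$. By (13) and (19), $E_a|\alpha\beta|^2$ and $E_b|\alpha\beta|^2$ are both at most $4/r$. So, given either index, the pair fails to be good with probability at most $16/r$.

On good pairs, define
$$
\zeta^*=\frac{\xi_b'^*-\beta\xi_a^*}{1-\alpha\beta},\qquad
\zeta'^*=\frac{\xi_a^*-\alpha\xi_b'^*}{1-\alpha\beta},\qquad
K_{ab}=I-h_b\zeta^*,\qquad K_{ab}'=I-e_a\zeta'^* .
$$
Then $|\zeta|,|\zeta'|\le2(\sqrt2+2)<7$. On the other pairs put $K_{ab}=K_{ab}'=0$. In all cases
$$
L_aK_{ab}=L_b'K_{ab}', \tag{20}
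$$
since on good pairs both sides equal $I-h_b\zeta^*-e_a\zeta'^*$.

For a Hermitian array $\Theta=(\Theta_{ab})$, let $\|\Theta\|$ be the least $c$ with $\pm\Theta_{ab}\preceq c\,\Omega_{ab}$ for all $a,b$. For a pair of Hermitian families $(\Xi_a),(\Xi_b')$, let $\|(\Xi,\Xi')\|$ be the least $c$ with $\pm\Xi_a\preceq cN_a$ and $\pm\Xi_b'\preceq cN_b'$. Define the linear map
$$
\mathcal M\Theta=\big(E_b[K\Theta K^*],\ E_a[K'\Theta K'^*]\big).
$$
We claim that it is close to the ordinary marginal map:
$$
\|\mathcal M\Theta-(E_b\Theta,E_a\Theta)\|\le\|\Theta\|/100. \tag{21}
$$

Let $\|\Theta\|\le1$. Fix $a$ and a unit vector $v$, and put $n=v^*N_av\ge\frac12$. By (16), the pairs that are not good contribute at most $48s$ to $|v^*E_b[K\Theta K^*-\Theta]v|$. On good pairs,
$$
v^*(K\Theta K^*-\Theta)v=-2\operatorname{Re}\big[(v^*h_b)\,\zeta^*\Theta v\big]+|v^*h_b|^2\,\zeta^*\Theta\zeta .
$$
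We have $|\zeta^*\Theta v|^2\le(\zeta^*\Omega\zeta)(v^*\Omega v)$ and $\zeta^*\Omega\zeta\le147\sqrt r$. Also $E_b|v^*h_b|^2=1/r$ and $E_b[v^*\Omega v]=n+1\le6n^2$. By Cauchy–Schwarz, the total error is at most
$$
48s+2\sqrt{147s(n+1)}+147s\le(390s+60\sqrt s)\,n<n/100,
$$
because $s\le10^{-8}$. The other marginal is symmetric, which proves (21).

Let $\mathcal X$ be the finite-dimensional real vector space of pairs satisfying
$$
E_a[L_a\Xi_aL_a^*]=E_b[L_b'\Xi_b'L_b'^*].
$$
By (20), $\mathcal M$ maps into $\mathcal X$. By (19), $(N,N')\in\mathcal X$, both sides being $(1-1/r)I$. On $\mathcal X$ define
$$
\mathcal R(\Xi,\Xi')_{ab}=\Xi_a+\Xi_b'-\tfrac12(E_a\Xi_a+E_b\Xi_b').
$$
Since $E_aN_a=E_bN_b'=I\preceq\Omega$, the operator $\mathcal R$ has norm at most $2$.

Take $(\Xi,\Xi')\in\mathcal X$ of norm at most one. For a unit vector $v$, (13) and (19) give
$$
\big|v^*E_a[L_a\Xi_aL_a^*-\Xi_a]v\big|\le2E_a\big[|v^*e_a|(v^*N_av)^{1/2}\big]+E_a|v^*e_a|^2\le2s+s^2\le3s .
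$$
The same holds for $\Xi'$, so $\|E_a\Xi_a-E_b\Xi_b'\|\le6s$. The ordinary marginals of $\mathcal R(\Xi,\Xi')$ differ from $\Xi_a$ and $\Xi_b'$ by $\pm\frac12(E_a\Xi_a-E_b\Xi_b')$. By (16), this difference has pair norm at most $6s$. With (21),
$$
\|\mathcal M\mathcal R-\mathrm{id}_{\mathcal X}\|\le0.02+6s<\tfrac12 .
$$
Hence $\mathcal M\mathcal R$ is invertible on $\mathcal X$, and its inverse has norm at most $2$. Put
$$
\Theta=H^0+\mathcal R(\mathcal M\mathcal R)^{-1}\big[(N,N')-\mathcal MH^0\big].
$$
Then $\mathcal M\Theta=(N,N')$. By (18) and (21), the bracket has norm at most $0.02$. So $\|\Theta-H^0\|\le0.08<\frac1{11}$, and (18) gives $\Theta_{ab}\succeq0$.

Finally, set $H_{ab}=(L_aK_{ab})\Theta_{ab}(L_aK_{ab})^*\succeq0$. By (19) and (20),
$$
E_bH=L_aN_aL_a^*=N_a-P_a,\qquad E_aH=L_b'N_b'L_b'^*=N_b'-Q_b .
$$
This is (15). ∎

### Proof of Theorems 2.2 and 2.3

Apply Proposition 2.4 to the ranges of $g$ and $f_0$. With $k$ regimes, the constraints $g(u)+C\succeq0$ follow by convexity from those at $u_1,\dots,u_k$. We may therefore take $\mathcal A$ to have at most $k$ elements, which gives the inequality in Theorem 2.2(a).

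Solvability of (3) by a Hermitian matrix is unchanged by congruence with $\Sigma^{-1/2}$. So a dynamic range of at most $\kappa$ reduces to $m=1$ and $M=\kappa$. This gives the decomposability statement in Theorem 2.2(a), and also $\kappa_p\ge\ell_p$.

For sharpness, the ratio $M/m$ in (8) takes every value in $(1,\infty)$ as $\lambda$ varies. By (9), a multiple of $f_\lambda$ attains equality in Theorem 2.2 when $p=k$. For $p>k$, append independent white noise channels of variance $M$. Restricting a decomposition to the first $k$ channels shows that the defect does not decrease, so equality persists. The same examples have positive defect whenever $M/m>\gamma_p$, and hence $\kappa_p\le\gamma_p$. ∎

### Proof of Theorem 4.1

Let $\kappa=\ell_d$, or let $\kappa=\gamma_k$ when $A$ has at most $k$ outcomes. Put $\eta=1-1/\kappa$. All three statements follow once we show that $\eta(A,B)$ belongs to the compact convex set $\mathcal J-(1-\eta)\mathcal J$.

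By separation, it suffices to prove
$$
\eta\,\varphi(A,B)\ge\min_{\mathcal J}\varphi-(1-\eta)\max_{\mathcal J}\varphi \tag{22}
$$
for every functional $\varphi(A,B)=\sum_a\operatorname{tr}S_aA_a+\sum_b\operatorname{tr}F_bB_b$ with Hermitian coefficients.

On $\mathcal J$, the functional equals $\sum_{a,b}\operatorname{tr}G_{ab}(S_a+F_b)$, where $G$ is a joint measurement. The semidefinite programs for its minimum and maximum are strictly feasible. Duality therefore gives Hermitian $Y_-,Y_+$ with
$$
Y_-\preceq S_a+F_b\preceq Y_+,\qquad\operatorname{tr}Y_-=\min_{\mathcal J}\varphi,\qquad\operatorname{tr}Y_+=\max_{\mathcal J}\varphi .
$$
Let $W=Y_+-Y_-+\epsilon I$ with $\epsilon>0$. After congruence with $W^{-1/2}$, apply Proposition 2.4 with $m=0$ and $M=1$ to the families $S_a-Y_-$ and $F_b$. It gives a Hermitian $C$ with
$$
S_a-Y_-+C\succeq0,\qquad F_b-C+W/(\kappa-1)\succeq0 .
$$
Taking traces against $A_a$ and $B_b$ and summing yields $\varphi(A,B)\ge\operatorname{tr}Y_--\operatorname{tr}W/(\kappa-1)$. Let $\epsilon\to0$ and multiply by $\eta$. Since $\eta/(\kappa-1)=1-\eta$, this is (22). ∎
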